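# Convex Geography and the Equilibrium Properties of Spatial Models with Strong Agglomeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness conditions for network models typically limit the strength of the interactions between agents. We study constant-elasticity models with any number of interactions and non-negative elasticities of any size. Locations fill a compact convex set, and log frictions are either convex (on a line) or quadratic (in any dimension). We show that one equilibrium distribution of activity can be turned into any other by moving no one farther than a length $\ell$. This length depends only on the location fundamentals, and the bound is sharp. Log-concave fundamentals have $\ell=0$. The equilibrium is then unique up to scale, and iteration reaches it geometrically from every starting point. Conversely, within a broad class of symmetric frictions that are smooth away from zero, no other friction guarantees this uniqueness for every number of interactions.

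## 1 Introduction

Does geography determine where economic activity locates, or does history? Quantitative spatial models usually answer with a statement about elasticities. Allen, Arkolakis, and Li (2020), henceforth AAL, show that a constant-elasticity network model has at most one equilibrium, up to scale, if the matrix of absolute elasticities has spectral radius at most one. Above one, some network has several equilibria. AAL leave open how the heterogeneity of agents affects the outcome, and Allen and Arkolakis (2025, Section 6.5) raise the question again for geography. It matters most when agglomeration is strong, which is where the spectral condition is silent.

We consider AAL's constant-elasticity system with the agents placed in space:

$$\lambda_h x_h(i)=a_h(i)\int_\Omega e^{-c_h(j-i)}\,b_h(j)\prod_{h'=1}^H x_{h'}(j)^{\alpha_{hh'}}\,dj,\qquad i\in\Omega,\quad h=1,\dots,H. \tag{1}$$

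Here $\Omega\subset\mathbb R^d$ is compact and convex, $a_h$ and $b_h$ are location fundamentals, and $c_h$ is the log friction in interaction $h$. The unknowns are positive continuous functions $x_h$ and positive scalars $\lambda_h$. The elasticities $\alpha_{hh'}$ are non-negative and otherwise unrestricted.

Suppose that frictions are convex and $d=1$, which includes exponential decay with distance, or that they are quadratic in any dimension. We obtain three results.

1. **Geography bounds what history can do.** The distributions of activity in any two equilibria can be matched so that no one moves farther than $\ell$, the largest distance over which the log fundamentals fail to be concave. This length does not depend on the elasticities, on the level of frictions, or on $H$.
2. **Log-concave fundamentals give uniqueness at every spectral radius.** This includes the featureless interval and the featureless convex plain. AAL's iterative algorithm converges geometrically, up to scale, from any initial guess.
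3. **The conditions are globally necessary, in AAL's sense.** The length $\ell$ cannot be reduced, and negative elasticities can produce multiplicity on a featureless interval. Among symmetric frictions satisfying mild regularity and growth conditions, every friction outside our two families produces multiplicity in some log-concave economy with $H\le4$.

The idea is to measure the difference between two outcomes in units of distance. AAL compare the levels of $\ln x$ and $\ln x'$, so an elasticity $\alpha$ multiplies the difference by $\alpha$. We ask how far apart two points must be before the gradients of $\ln x$ and $\ln x'$ stop pushing them further apart. Raising outcomes to a positive power leaves this distance unchanged, and multiplying outcomes together cannot increase it. We show that integration over a convex region shrinks it.

Three strands of earlier work are close. The first refines or complements the spectral condition, using Birkhoff's coefficient of the kernel (Gautier and Tudisco, 2019; Cao and Wang, 2026) or monotonicity and homogeneity (Bifulco et al., 2022). Cao and Wang address the same open question, and their condition applies to any positive finite network. For a given network with non-trivial frictions, however, these conditions still cap the elasticities.

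The second strand uses convexity. Blanchet, Mossay, and Santambrogio (2016) prove uniqueness on convex domains in a model with additive interaction costs, by showing that its potential is displacement convex. The lesson that a convex geography favors uniqueness is already in their work. We use no potential, and we allow asymmetric interactions of the form (1). Lacker and Zhang (2021, Theorem 1.9) treat a single equation of this form on the real line with an integer exponent. They impose a curvature inequality, which covers quadratic frictions with uniformly log-concave fundamentals, and ask whether uniform convexity alone suffices. A local analogue of (1), the logarithmic Schrödinger equation, was recently shown to have a unique positive solution on smooth bounded convex domains (arXiv:2612.42130). To our knowledge, uniqueness for arbitrary non-negative real elasticity matrices, the bound for non-concave fundamentals, and the classification of frictions are new.

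The third strand supplies technique. Our transport bound adapts the synchronous coupling of diffusions that Khudiakova, Maas, and Pedrotti (2024) use for perturbations of strongly log-concave measures. Comparing gradients at two points is in the tradition of Berestycki and Nirenberg (1991) and Andrews and Clutterbuck (2011). The single-crossing step on the line is familiar from total positivity (Karlin, 1968).

Section 2 states the key lemma, the theorem, and four remarks. Section 3 gives two applications. The proofs of the lemma, theorem, and remarks are in the Appendix.

## 2 Main Results

Throughout, $\Omega$ is compact and convex, with non-empty interior and diameter $D$. Call $f:\Omega\to\mathbb R$ *regular* if it is the restriction of a $C^1$ function on $\mathbb R^d$, or if $d=1$ and $f$ is Lipschitz.

For regular $f$ and $g$, the *offset* $\Delta(f,g)\in[0,D]$ is the smallest $R\ge0$ such that

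$$(z-z')\cdot\big(\nabla f(z)-\nabla g(z')\big)\le0\quad\text{for almost all }(z,z')\in\Omega^2\text{ with }|z-z'|>R. \tag{2}$$

For $C^1$ functions, "almost all" can be replaced by "all." The offset is symmetric and ignores additive constants. It is not a metric, since $\Delta(f,f)=0$ holds if and only if $f$ is concave. We call $\ell(f)\equiv\Delta(f,f)$ the *ruggedness* of $f$.

Let $\mu_f$ be the probability measure on $\Omega$ with density proportional to $e^f$, and let $\bar\mu_f\in\mathbb R^d$ be its mean. Write $\operatorname{osc}f=\max f-\min f$. Let $W_\infty(\mu,\mu')$ be the smallest $R$ for which there are random variables $X\sim\mu$ and $Y\sim\mu'$ with $|X-Y|\le R$ almost surely.

**Lemma 1.** *Let all the functions below be regular, and let $f$ and $g$ be $L$-Lipschitz with $L>0$. There is $\kappa\in(0,1)$, depending only on $LD$, such that:*

*(a) $\Delta(\sum_kt_kf_k,\sum_kt_kg_k)\le\max_k\Delta(f_k,g_k)$ for any finitely many weights $t_k\ge0$;*

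*(b) $\operatorname{osc}(f-g)\le2L\,\Delta(f,g)$;*

*(c) $W_\infty(\mu_f,\mu_g)\le\Delta(f,g)$;*

*(d) $|\bar\mu_f-\bar\mu_g|\le\kappa\,\Delta(f,g)$, and if $d=1$ then $W_\infty(\mu_f,\mu_g)\le\kappa\,\Delta(f,g)$.*

*Proof.* See Appendix A.1. ∎

Part (a) is the reason the size of the elasticities will not matter, and part (d) is the source of contraction. Neither $f$ nor $g$ is assumed concave.

### 2.1 Main Theorem

Assume that $\ln a_h$ and $\ln b_h$ are restrictions of $C^1$ functions, and define the ruggedness of the geography as

$$\ell\equiv\max_h\max\{\ell(\ln a_h),\ell(\ln b_h)\}.$$

We consider two families of frictions:

- **(L)** $d=1$ and each $c_h:\mathbb R\to\mathbb R$ is convex.
- **(Q)** $d\ge1$ and $c_h(t)=\theta_h|t|^2/2$ with $\theta_h>0$.

By a linear change of coordinates, $|t|^2$ in (Q) can be any positive definite quadratic form common to all $h$, with distance measured in that form.

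Rescaling an $x_h$ changes only the scalars in (1), so we identify equilibria that agree up to such rescaling. If $I-\alpha$ is invertible, exactly one rescaling makes every $\lambda_h$ equal to one. A *sequence of iterates* $x^0,x^1,\dots$ is obtained by repeatedly applying the right side of (1) to a positive continuous $x^0$.

A *distribution of activity* is a probability density proportional to $\prod_ha_h^{p_h}b_h^{q_h}x_h^{r_h}$, for fixed non-negative exponents. Population has this form in our applications.

**Theorem 1.** *In parts (i) and (ii), suppose that all $\alpha_{hh'}\ge0$ and that (L) or (Q) holds.*

*(i) An equilibrium exists. There is $\kappa<1$ such that any two sequences of iterates satisfy*

$$\max_h\Delta(\ln x_h^n,\ln x_h'^{\,n})\le\max\{\ell,\kappa^{n-1}D\},\qquad n\ge1. \tag{3}$$

*For any two equilibria, corresponding distributions of activity are within $W_\infty$ distance $\ell$.*

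*(ii) If all $a_h$ and $b_h$ are log-concave, the equilibrium $x^*$ is unique and each $x_h^*$ is log-concave. Every sequence of iterates satisfies $\operatorname{osc}(\ln x^n_h-\ln x_h^*)\le C\kappa^n$ for $n\ge1$, with $C$ independent of $x^0$.*

*(iii) The restrictions on fundamentals, frictions, and signs cannot be dropped.*

*a. Take any $\Omega$, any $C^1$ function $\ln a$, and any $0\le r<\ell(\ln a)$. There is a system with $H=1$, $a_1=a$, log-concave $b_1$, $\alpha_{11}>0$, and friction (Q) that has two equilibria with distributions of activity more than $r$ apart in $W_\infty$.*

*b. Let $c:\mathbb R^d\to[0,\infty)$ be even, locally Lipschitz, and $C^2$ away from the origin, with $c(0)=0$ and $c(t)\to\infty$ as $|t|\to\infty$. Suppose that $c$ is neither a convex function on the line nor a positive definite quadratic form. Then there is a system on a ball, with $H\le4$, all $c_h=c$, non-negative elasticities, and log-concave fundamentals, that has two distinct equilibria.*

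*c. Let $\Omega=[0,1]$, $H=2$, $a_h=b_h=1$, $c_h(t)=|t|$, $\alpha_{11}=\alpha_{22}=0$, and $\alpha_{12}=\alpha_{21}=-\beta$. For all large $\beta$ there are two distinct equilibria.*

*Proof.* See Appendix A.2. ∎

Part (i) is informative even when the equilibrium is not unique. Suppose that each log fundamental is an $m$-strongly concave trend plus an irregular term whose gradient has norm at most $\varepsilon$. Then (2) gives $\ell\le2\varepsilon/m$. Agglomeration may lock a city into one of several nearby sites, but no strength of agglomeration makes the alternatives more than $2\varepsilon/m$ apart.

Parts (ii) and (iii.b) together give an exact classification. A friction in the class of (iii.b) guarantees uniqueness for all $H$, all non-negative elasticities, and all convex regions with log-concave fundamentals if and only if it is convex (when $d=1$) or quadratic (when $d\ge2$). In particular, exponential decay in Euclidean distance gives the guarantee on a line and loses it in the plane.

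### 2.2 Remarks

The first two remarks concern computation, and the last two concern other frictions. All four assume non-negative elasticities. Their proofs are in Appendix A.3.

**Remark 1. (Rate of Convergence)** In general $\kappa$ depends on the elasticities and may be very close to one. Suppose, however, that (Q) holds, each $\ln a_h$ is $m$-strongly concave with $m>0$, and each $\ln b_h$ is concave. Then (3) holds with $\kappa=\theta/(\theta+m)$, where $\theta=\max_h\theta_h$. This rate is independent of $\alpha$, $H$, and $d$.

**Remark 2. (Finitely Many Locations)** Take the assumptions of part (ii), and in case (L) suppose that each $c_h$ has its unique minimum at zero. Replace $dj$ in (1) by finitely supported probability measures $\nu_N$ on $\Omega$ that converge weakly to the uniform distribution. The resulting finite systems are of AAL's form, and each has exactly one equilibrium once $N$ is large enough. The required $N$ may depend on the elasticities.

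**Remark 3. (Street Grids)** Let $\Omega$ be a box. Suppose that each $c_h$ is a sum of convex functions of single coordinates, and that each log fundamental is a sum of concave functions of single coordinates. Then the equilibrium is unique. This covers a featureless rectangle with exponential decay in Manhattan distance.

**Remark 4. (Curved Fundamentals)** For arbitrary $C^2$ frictions, define

$$m_0\equiv\max_{h,\ t\in\Omega-\Omega,\ |e|=1}\Big(|\nabla^2c_h(t)e|-e\cdot\nabla^2c_h(t)e\Big).$$

If all log fundamentals are $m$-strongly concave with $m>m_0$, the equilibrium is unique. Note that $m_0=0$ for $C^2$ frictions in (L) or (Q).

## 3 Applications

In both applications the frictions satisfy (L) or (Q) and the log fundamentals are $C^1$. We consider equilibria in which all outcomes are positive and continuous.

### 3.1 Spatial Networks

Consider the economic geography model of Allen and Arkolakis (2014), with productivity spillovers that decay over space as in AAL (Appendix B.2.1). Let $L$ denote population density, with a fixed total, and let $w$ be the wage and $P$ the price index. Productivity and amenities are

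$$A=\bar AL^{\xi}S^{\chi},\qquad u=\bar uL^{\zeta},\qquad\text{where }S(i)=\int_\Omega e^{-c_2(j-i)}L(j)^\eta\,dj$$

and $\xi,\chi,\eta\ge0$. The elasticity of substitution is $\sigma>1$. Trade costs satisfy $T(i,j)^{1-\sigma}=e^{-c_1(j-i)}$ with $c_1$ even, and $K$ denotes the integral operator with this kernel.

Put $y=(w/A)^{1-\sigma}$ and $z=P^{\sigma-1}wL$. Equilibrium requires that $P^{1-\sigma}=Ky$, that $wL=y\,Kz$, and that $wu/P$ be constant.

We use the symmetry reduction of Allen and Arkolakis. The first two conditions give $z/y=Kz/Ky$. The right side is an average of $z/y$ with positive weights, so evaluating at a maximum shows that $z/y$ is constant. Define

$$x_1=P^{1-\sigma},\quad x_2=S,\quad\gamma_1=1-(\sigma-1)\xi-\sigma\zeta,\quad\gamma_2=1+\sigma\xi+(\sigma-1)\zeta.$$

Solving $wL\propto yx_1$ and $x_1\propto(wu)^{1-\sigma}$ gives

$$L^{\gamma_1}\propto\bar u^{\sigma}\,(\bar Ax_2^\chi)^{\sigma-1}\,x_1^{\frac{2\sigma-1}{\sigma-1}},\qquad y^{\gamma_1}\propto\bar u^{(\sigma-1)(1+\xi)}\,(\bar Ax_2^\chi)^{(\sigma-1)(1-\zeta)}\,x_1^{\gamma_2}. \tag{4}$$

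Suppose that $\gamma_1>0$ and $\gamma_2\ge0$. The first inequality implies $\zeta<1$, so all exponents in (4) are non-negative. Substituting (4) into $x_1=Ky$ and the definition of $S$ yields a system of the form (1), and the steps are reversible.

By Theorem 1, any two equilibrium population distributions are within $W_\infty$ distance $\max\{\ell(\ln\bar A),\ell(\ln\bar u)\}$. If $\bar A$ and $\bar u$ are log-concave, there is exactly one, however large $\chi$ and $\eta$ are.

When $\chi=0$, the system is a single equation with elasticity $\gamma_2/\gamma_1$, and the spectral condition fails as soon as $\xi+\zeta>0$. On the geographies considered here, log-concave fundamentals extend uniqueness to every such pair $(\xi,\zeta)$ with $\gamma_1>0$.

### 3.2 Social Networks

Suppose that several groups, each of fixed size, choose where to live. The access of group $g$ to group $k$ is $S_{gk}(i)=\int_\Omega e^{-c_{gk}(j-i)}L_k(j)\,dj$. With Fréchet taste shocks of shape $\varepsilon_g>0$ and own-group congestion $\delta_g\ge0$, residential densities satisfy

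$$L_g\propto\Big(\bar u_g\,L_g^{-\delta_g}\prod_kS_{gk}^{J_{gk}}\Big)^{\varepsilon_g},\qquad J_{gk}\ge0.$$

The functions $S_{gk}$ solve a system of the form (1), with $\alpha_{gk,kl}=\varepsilon_kJ_{kl}/(1+\varepsilon_k\delta_k)$ and all other elasticities zero. Each group's distribution is therefore determined to within $\max_g\ell(\ln\bar u_g)$, and it is unique when amenities are log-concave. The attractions $J_{gk}$ need not be small or reciprocal.

## 4 Conclusion

On a convex region with frictions (L) or (Q), positive spillovers do not by themselves create multiple equilibria. Multiplicity also requires rugged fundamentals, and the scale of the ruggedness bounds the distance between equilibria.

Our results do not cover models that retain negative elasticities after reduction, such as AAL's commuting model. They also leave open whether exponential decay in Euclidean distance guarantees uniqueness in the plane when $H=1$, since our counterexample for that friction uses four interactions.

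## A Appendix

### A.1 Proof of Lemma 1

**Part (a):** Add the inequalities (2) with weights $t_k$.

For the remaining parts, put $R=\Delta(f,g)$.

**Part (b):** Take $p,q\in\Omega$ with $|q-p|>R$, and let $e=(q-p)/|q-p|$. For almost every $\tau\in[0,|q-p|-R]$,

$$e\cdot\nabla f(p+(\tau+R)e)\le e\cdot\nabla g(p+\tau e). \tag{5}$$

For $C^1$ functions this follows from (2) by continuity. For Lipschitz functions on the line, average (2) over a short interval just beyond $p+(\tau+R)e$ and a short interval just before $p+\tau e$, and then shrink both intervals.

Integrating (5) gives $f(q)-f(p+Re)\le g(q-Re)-g(p)$. Hence $(f-g)(q)-(f-g)(p)\le2LR$. The same bound is immediate when $|q-p|\le R$.

**Parts (c) and (d) for $d=1$:** Let $\Omega=[0,D]$, and let $F$ and $G$ be the distribution functions of $\mu_f$ and $\mu_g$. Both densities lie between $m=e^{-LD}/D$ and $M=e^{LD}/D$. Put $\kappa=1-m/M$. We claim that $F(t+\kappa R)\ge G(t)$ for all $t\in[0,D]$.

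On $[0,D-R]$, the ratio $F'(t+R)/G'(t)$ is non-increasing by (5). The derivative of $F(t+R)-G(t)$ therefore changes sign at most once, from positive to negative, so this function is smallest at an endpoint:

$$F(t+R)-G(t)\ge\min\{F(R),\,1-G(D-R)\}\ge mR.$$

It follows that $F(t+\kappa R)\ge F(t+R)-M(1-\kappa)R\ge G(t)$.

For $t>D-R$ we have

$$1-F(t+\kappa R)\le M(D-t-\kappa R)_+\le M(1-\kappa)(D-t)\le1-G(t).$$

This proves the claim. The same holds with $F$ and $G$ exchanged, so their quantile functions differ by at most $\kappa R$. Thus $W_\infty(\mu_f,\mu_g)\le\kappa R$, which also bounds the difference in means.

**Part (c) for $d\ge2$:** We may assume that (2) is strict whenever $|z-z'|>R$. Indeed, subtracting $\varepsilon|z|^2$ from both functions achieves this, and a weak limit of the resulting couplings as $\varepsilon\to0$ handles the original pair.

Extend $f$ and $g$ to compactly supported $C^1$ functions on $\mathbb R^d$. Take smooth compactly supported $f_k$ and $g_k$ that converge to them uniformly, together with their gradients. Let $V_k=k\operatorname{dist}(\cdot,\Omega)^2$, a convex function with Lipschitz gradient. Let $\mu_k$ and $\mu_k'$ be the probability measures on $\mathbb R^d$ with densities proportional to $e^{f_k-V_k}$ and $e^{g_k-V_k}$. By dominated convergence they tend to $\mu_f$ and $\mu_g$.

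Drive two diffusions with the same Brownian motion $B$:

$$dX_t=\nabla(f_k-V_k)(X_t)\,dt+\sqrt2\,dB_t,\qquad dY_t=\nabla(g_k-V_k)(Y_t)\,dt+\sqrt2\,dB_t,$$

with $X_0\sim\mu_k$ and $Y_0\sim\mu_k'$ independent of $B$. These are Langevin diffusions with globally Lipschitz drifts, started at their invariant laws. So $X_t\sim\mu_k$ and $Y_t\sim\mu_k'$ for all $t$.

Let $\omega(s)=1-\exp(-(s-R^2)_+^2)$, and define

$$G_k(z,z')=2\,\omega'(|z-z'|^2)\,(z-z')\cdot\big(\nabla f_k(z)-\nabla g_k(z')\big).$$

The noise cancels in $X_t-Y_t$, and $\nabla V_k$ is monotone. Therefore

$$\frac d{dt}\,\omega(|X_t-Y_t|^2)\le G_k(X_t,Y_t).$$

Let $\pi_k$ be the law of $(X_t,Y_t)$ averaged over $t\in[0,k]$. It is a coupling of $\mu_k$ and $\mu_k'$. Since $0\le\omega\le1$, we have $\int G_k\,d\pi_k\ge-1/k$.

The marginals converge, so the $\pi_k$ are tight, and a subsequence converges weakly to a coupling $\pi$ of $\mu_f$ and $\mu_g$. The $G_k$ converge uniformly to the bounded continuous function $G_\infty$ defined in the same way from $f$ and $g$. Thus $\int G_\infty\,d\pi\ge0$. On $\Omega^2$, the function $G_\infty$ is zero where $|z-z'|\le R$ and strictly negative elsewhere. Hence $\pi$ is concentrated on $\{|z-z'|\le R\}$.

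**Part (d) for $d\ge2$:** By part (b) and $R\le D$,

$$\frac{d\mu_f}{d\mu_g}\le e^{2LR}\le1+CR,\qquad C\equiv\frac{e^{2LD}-1}D.$$

Let $(X,Y)$ be the coupling from part (c). Fix a unit vector $e$, and put $U=R-e\cdot(X-Y)\ge0$ and $\Gamma(z)=\exp(2C\,e\cdot z)$. The density bound and the convexity of $\Gamma$ give

$$CR\,\mathbb E\,\Gamma(Y)\ \ge\ \mathbb E[\Gamma(X)-\Gamma(Y)]\ \ge\ 2C\,\mathbb E[\Gamma(Y)(R-U)].$$

So $\mathbb E[\Gamma(Y)U]\ge\frac R2\,\mathbb E\,\Gamma(Y)$. On $\Omega$ we have $\max\Gamma\le\exp(2CD)\min\Gamma$, and hence $\mathbb EU\ge\frac R2\exp(-2CD)$. As $e$ was arbitrary,

$$|\bar\mu_f-\bar\mu_g|\le\Big(1-\tfrac12\exp(-2CD)\Big)R.$$

Take $\kappa$ to be the larger of this constant and the one found for $d=1$. ∎

### A.2 Proof of Theorem 1

**Part (i):** Write $\phi=\ln x$, and let $T_h\phi$ be the logarithm of the right side of (1). Equilibria are the fixed points of $T$ modulo additive constants. For given $h$ and $i$, define

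$$f_i=-c_h(\cdot-i)+\ln b_h+\sum_{h'}\alpha_{hh'}\phi_{h'}.$$

For every continuous $\phi$, the function $T_h\phi$ is $C^1$, with

$$\nabla T_h\phi(i)=\nabla\ln a_h(i)+\mathbb E\,\nabla c_h(X-i),\qquad X\sim\mu_{f_i}. \tag{6}$$

In case (L), $\nabla c_h$ denotes the right derivative. It is locally bounded and continuous off a countable set, so dominated convergence justifies (6) and the continuity of the gradient.

By (6), there is $L_0$ such that every $T_h\phi$ is $(L_0-1)$-Lipschitz. Normalize functions to vanish at a base point. Then $T$ maps the compact convex set of $L_0$-Lipschitz tuples continuously into itself, and Schauder's theorem gives an equilibrium.

Now let $\phi$ and $\phi'$ have regular $L_0$-Lipschitz components, and define $g_{i'}$ from $\phi'$ as $f_i$ is defined from $\phi$. All such $f_i$ and $g_{i'}$ share a Lipschitz constant $L$. Let $\kappa$ be the corresponding constant in Lemma 1, and put

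$$s=\max\Big\{\ell,\ \max_h\Delta(\phi_h,\phi_h')\Big\}.$$

If $|j-j'|>|i-i'|$, then

$$(j-j')\cdot\big(\nabla c_h(j-i)-\nabla c_h(j'-i')\big)\ge0.$$

This follows from the Cauchy–Schwarz inequality in case (Q) and from monotonicity of the derivative in case (L). Lemma 1(a) then gives

$$\Delta(f_i,g_{i'})\le\max\{s,|i-i'|\}. \tag{7}$$

Suppose that $|i-i'|>\kappa s$, so that $\kappa\,\Delta(f_i,g_{i'})\le|i-i'|$. With $X\sim\mu_{f_i}$ and $Y\sim\mu_{g_{i'}}$, we claim that

$$(i-i')\cdot\big(\mathbb E\,\nabla c_h(X-i)-\mathbb E\,\nabla c_h(Y-i')\big)\le0. \tag{8}$$

In case (Q), the left side equals $\theta_h[(i-i')\cdot(\mathbb EX-\mathbb EY)-|i-i'|^2]$, and Lemma 1(d) gives $|\mathbb EX-\mathbb EY|\le|i-i'|$.

In case (L), Lemma 1(d) gives a coupling with $|X-Y|\le|i-i'|$. If $i>i'$, then $X-i\le Y-i'$, and (8) follows from convexity of $c_h$. The case $i<i'$ is symmetric.

Combining (6), (8), and the definition of $\ell$, we obtain

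$$\max_h\Delta(T_h\phi,T_h\phi')\le\max\Big\{\ell,\ \kappa\max_h\Delta(\phi_h,\phi_h')\Big\}. \tag{9}$$

First iterates are regular and $L_0$-Lipschitz, and their offsets are at most $D$. Induction gives (3).

For two equilibria, letting $n\to\infty$ in (3) gives $\Delta(\phi_h,\phi_h')\le\ell$ for all $h$. By Lemma 1(a), the log densities of corresponding distributions of activity have offset at most $\ell$. Lemma 1(c) completes the proof.

**Part (ii):** Here $\ell=0$. Let $\phi^*$ be the logarithm of an equilibrium. Inequality (3) and Lemma 1(b) give

$$\operatorname{osc}(\ln x_h^n-\phi_h^*)\le2L_0D\kappa^{n-1}$$

for every sequence of iterates. This proves both convergence and uniqueness. Comparing $\phi^*$ with itself gives $\Delta(\phi_h^*,\phi_h^*)=0$, so each $\phi_h^*$ is concave.

**Part (iii):** All the examples come from one construction. Fix a locally Lipschitz friction $c$, a sign $\varsigma\in\{1,-1\}$, and continuous functions $v_1,\dots,v_H$ on $\Omega$. Read indices cyclically.

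Call $(y_1,\dots,y_H)\in\Omega^H$ *pinned* if there is $\varepsilon>0$ such that, for each $h$, the friction $c$ is $C^1$ near $y_{h+1}-y_h$ and

$$G_h(z)\equiv v_h(z)-\varsigma\,c(y_{h+1}-z)\le G_h(y_h)-\varepsilon|z-y_h|\quad\text{for all }z\in\Omega. \tag{10}$$

For a probability measure $\rho$ on $\Omega$, put $S_\rho(z)=\ln\int e^{-c(j-z)}\rho(dj)$.

**Lemma 2.** *Let $(y_h)$ be pinned and let $\delta>0$ be small enough. Let $\tilde v_h$ be continuous, with $|\tilde v_h-v_h|\le\varepsilon\delta/16$ on $\Omega$. For all large $\beta$ there are probability measures $\rho_h$ on $\Omega$ such that*

$$\rho_h(dz)\propto\exp\big(\beta[\tilde v_h(z)+\varsigma S_{\rho_{h+1}}(z)]\big)\,dz \tag{11}$$

*and $\rho_h(U_h)\ge2/3$, where $U_h=\{z\in\Omega:|z-y_h|\le\delta\}$.*

*Proof.* Choose $r>0$ so that, for each $h$, the gradient $\nabla c$ varies by at most $\varepsilon/2$ on the ball of radius $2r$ around $y_{h+1}-y_h$. Let $L_c$ be a Lipschitz constant of $c$ on $\Omega-\Omega$. Take $\delta\le r$ with $4L_c\delta\le\varepsilon r$.

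First suppose that $\rho$ is carried by $U_{h+1}$. The function $S_\rho+c(y_{h+1}-\cdot)$ is $(\varepsilon/2)$-Lipschitz within distance $r$ of $y_h$, and its absolute value is at most $L_c\delta$ on $\Omega$. Its values at $z$ and $y_h$ therefore differ by at most $(\varepsilon/2)|z-y_h|$, for every $z\in\Omega$. By (10), the values of $v_h+\varsigma S_\rho$ outside $U_h$ are at least $\varepsilon\delta/2$ below its value at $y_h$.

Next suppose only that $\rho(U_{h+1})\ge1-\eta$. Since $e^{-c}$ is bounded above and away from zero on $\Omega-\Omega$, we can fix $\eta\in(0,1/3]$ so that conditioning $\rho$ on $U_{h+1}$ changes $S_\rho$ by at most $\varepsilon\delta/16$. Then $F=\tilde v_h+\varsigma S_\rho$ satisfies $F\le F(y_h)-\varepsilon\delta/4$ outside $U_h$.

These functions $F$ are equicontinuous as $\rho$ varies. So $F\ge F(y_h)-\varepsilon\delta/8$ on a fixed subset of $\Omega$ of positive volume. Hence $\mu_{\beta F}$ puts mass $O(e^{-\beta\varepsilon\delta/8})$ outside $U_h$, uniformly in $\rho$.

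For large $\beta$, the right side of (11) therefore defines a weakly continuous self-map of the compact convex set $\prod_h\{\rho_h:\rho_h(U_h)\ge1-\eta\}$. The Schauder–Tychonoff theorem gives a fixed point. ∎

Given a solution of (11), the functions $x_h=\exp S_{\rho_{h+1}}$ solve (1) with

$$a_h=1,\qquad b_h=e^{\beta\tilde v_{h+1}},\qquad\alpha_{h,h+1}=\varsigma\beta,$$

and all other elasticities zero. The measure $\rho_h$ is proportional to $e^{\beta\tilde v_h}x_h^{\varsigma\beta}$, so it is determined by the equilibrium. Two different pinned tuples for the same $v_h$ thus give two distinct equilibria of one system, once we use a common $\varepsilon$, a common small $\delta$, and common $\tilde v_h$ and $\beta$. If $v_h$ is concave on $\mathbb R^d$, we take $\tilde v_h$ to be a mollification, which is smooth and concave.

We also need concave functions with two prescribed kinks. Suppose that $(y-y')\cdot(p-p')<0$. Let $o=(y+y')/2$ and define

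$$w(z)=\min\big\{p\cdot(z-o)-\varepsilon|z-y|,\ \ p'\cdot(z-o)-\varepsilon|z-y'|\big\}.$$

This function is concave. For small $\varepsilon>0$, the first branch is the smaller at $y$ and the second is the smaller at $y'$. Hence, for all $z$,

$$w(z)\le w(y)+p\cdot(z-y)-\varepsilon|z-y|,\qquad w(z)\le w(y')+p'\cdot(z-y')-\varepsilon|z-y'|. \tag{12}$$

**Part (iii.a):** Since $r<\ell(\ln a)$, there are $y,y'\in\Omega$ with $|y-y'|>r$ such that $p=-\nabla\ln a(y)$ and $p'=-\nabla\ln a(y')$ satisfy $(y-y')\cdot(p-p')<0$. Take $w$ as in (12), and put $v=\ln a+w$.

Near $y$ we have $v(z)\le v(y)-(\varepsilon/2)|z-y|$, and likewise near $y'$. Take $H=1$, $\varsigma=1$, and $c(t)=\theta|t|^2/2$. For large $\theta$, both $y$ and $y'$ are pinned.

Apply Lemma 2 with $\tilde v=\ln a+\tilde w$, where $\tilde w$ is a mollification of $w$, to obtain $\rho$ and $\rho'$. Then $x=ae^{S_\rho}$ and $x'=ae^{S_{\rho'}}$ solve (1) with $a_1=a$, $b_1=e^{\beta\tilde w}$, and $\alpha_{11}=\beta$. The distributions of activity proportional to $b_1x^\beta$ and $b_1x'^\beta$ are $\rho$ and $\rho'$. Every coupling of them gives mass at least $1/3$ to the product of the two $\delta$-balls. So $W_\infty(\rho,\rho')\ge|y-y'|-2\delta>r$ for small $\delta$.

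**Part (iii.b):** Take $\varsigma=1$. It suffices to find concave functions $v_h$ with two pinned tuples.

*Case 1: $c$ is not convex.* There are $t\ne0$ and a unit vector $e$ with $e\cdot\nabla^2c(t)e<0$. Otherwise $c$ would be convex on every segment that misses the origin. That would make $c$ convex, by continuity if $d\ge2$, and because $c$ is minimal at zero if $d=1$.

Choose $r\in(0,|t|/2)$ so that $g(\tau)=c(t+\tau e)$ is strictly concave on $[-2r,2r]$. Let $I=\{\tau e:|\tau|\le r\}$, and let $\Omega$ be a ball centered at $t/2$ that contains $I$. Set $H=2$ and

$$v_1(z)=-g'(0)\,e\cdot z-\Lambda\operatorname{dist}(z,I),\qquad v_2(z)=v_1(t-z).$$

Consider $(y_1,y_2)=(re,\,t-re)$. On $I$ we have

$$G_1(\tau e)=-g'(0)\tau-g(-r-\tau).$$

This is convex and strictly increasing in $\tau\in[-r,r]$. It lies below its chord, so (10) holds for $h=1$ and $z\in I$. For large $\Lambda$, comparing $z$ with its nearest point in $I$ extends (10) to all of $\Omega$. Since $c$ is even, $G_2(t-z)=G_1(z)$, so (10) also holds for $h=2$.

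The tuple $(-re,\,t+re)$ is pinned by the same argument, with $G_1$ now decreasing along $I$.

*Case 2: $c$ is convex, $d\ge2$, and $c$ is not a positive definite quadratic form.* Write $C(t)=\nabla^2c(t)$ for $t\ne0$. We claim that $C(t)z$ and $C(t')z$ are linearly independent for some $t$, $t'$, and $z$.

The matrices $C(t)$ have no common null vector. If they did, $c$ would be affine along some line, contradicting $c\to\infty$. So some finite sum $M$ of them is positive definite. If the claim fails, then $C(t)z$ is a multiple of $Mz$ for every $t$ and $z$, which forces $C(t)=k(t)M$ for a scalar $k(t)$.

Choose coordinates in which $M$ is the identity. The mixed partial derivatives of $c$ vanish, so for each coordinate $n$, the function $k=\partial_n^2c$ depends locally on the $n$th coordinate alone. As $d\ge2$, the function $k$ is locally constant, and hence constant on the connected set $\mathbb R^d\setminus\{0\}$. So $c$ is a quadratic polynomial. Since it is even, zero at the origin, and tends to infinity, it is a positive definite form. This contradiction proves the claim.

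Choose a vector $u$ with $u\cdot C(t)z>0>u\cdot C(t')z$. Set $H=4$ and

$$(y_1,y_2,y_3,y_4)=(0,\,t,\,0,\,t'),\qquad(Z_1,Z_2,Z_3,Z_4)=(z,\ z+u,\ z+2u,\ z+u).$$

The increments $y_{h+1}-y_h$ are $t,-t,t',-t'$, and $C$ is even. After scaling $u$ down, we have

$$Z_h\cdot C(y_{h+1}-y_h)(Z_{h+1}-Z_h)>0\qquad\text{for }h=1,\dots,4.$$

Put $y_h'=y_h-\tau Z_h$, $p_h=-\nabla c(y_{h+1}-y_h)$, and $p_h'=-\nabla c(y_{h+1}'-y_h')$. For small $\tau>0$,

$$(y_h-y_h')\cdot(p_h-p_h')=-\tau^2\,Z_h\cdot C(y_{h+1}-y_h)(Z_{h+1}-Z_h)+o(\tau^2)<0.$$

Let $v_h$ be the function in (12) built from $y_h,y_h',p_h,p_h'$, and let $\Omega$ be a ball containing all the points $y_h$ and $y_h'$. Convexity of $c$ gives, for every $j\in\Omega$,

$$-c(y_{h+1}-j)\le-c(y_{h+1}-y_h)-p_h\cdot(j-y_h).$$

Adding this to (12) yields (10). So $(y_h)$ is pinned, and the same argument applies to $(y_h')$.

**Part (iii.c):** Take $\varsigma=-1$ and $v_h=\tilde v_h=0$, so that $G_h(z)=|y_{h+1}-z|$. Both $(0,1)$ and $(1,0)$ are pinned. ∎

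### A.3 Details of the Remarks

**Remark 1.** Put $r=|i-i'|$. By (6), (7), and Lemma 1(c),

$$(i-i')\cdot\big(\nabla T_h\phi(i)-\nabla T_h\phi'(i')\big)\le-mr^2+\theta_hr\big(\max\{s,r\}-r\big).$$

The right side is non-positive for $r\ge\theta s/(\theta+m)$. This gives (9) with the stated $\kappa$.

**Remark 2.** We work modulo constants, with the norm $\|\psi\|=\max_h\operatorname{osc}\psi_h$.

*Step 1: each $\phi_h^*$ is strongly concave.* Apply (7) with $\phi=\phi'=\phi^*$, so that $s=0$, and put $r=|i-i'|$. In case (Q), Lemma 1(d) bounds the left side of (8) by $-\theta_h(1-\kappa)r^2$.

In case (L), let $\Omega=[0,D]$ and $i>i'$. Lemma 1(d) gives a coupling with $X-i\le Y-i'-(1-\kappa)r$. If $m>0$ is a uniform lower bound on the density of $Y$, then

$$\begin{aligned}\mathbb E\,c_h'(Y-i')-\mathbb E\,c_h'(X-i)&\ge m\int_0^D\big[c_h'(j-i')-c_h'(j-i'-(1-\kappa)r)\big]dj\\&=m\int_0^{(1-\kappa)r}\big[c_h'(D-i'-\tau)-c_h'(-i'-\tau)\big]d\tau.\end{aligned}$$

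The two arguments in the last integrand have opposite signs and differ by $D$. So the integrand is at least $\min\{c_h'(D/2),-c_h'(-D/2)\}>0$. In both cases, (6) gives strong concavity.

*Step 2: the derivative $J$ of $T$ at $\phi^*$ has no non-zero fixed vector.* We have

$$(J\psi)_h(i)=\sum_{h'}\alpha_{hh'}\int\psi_{h'}\,d\mu_{f_i}.$$

If $\psi=J\psi$, this formula shows that $\psi$ is regular. Step 1 then gives $\Delta(\phi_h^*+\varepsilon\psi_h,\phi_h^*)=O(\varepsilon)$. By (9) and Lemma 1(b), for small $\varepsilon>0$,

$$\|T^n(\phi^*+\varepsilon\psi)-\phi^*\|\le C\kappa^n\varepsilon,$$

with $C$ independent of $n$ and $\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\|\psi\|=\|J^n\psi\|\le C\kappa^n$ for every $n$. Hence $\psi=0$.

*Step 3: discretization.* Let $T_N$ be $T$ with $\nu_N$ in place of $dj$. Equilibria of the finite system correspond one-to-one to fixed points of $T_N$. These are $L_0$-Lipschitz, and at least one exists by Schauder's theorem.

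Suppose that $T_N$ has two distinct fixed points $\phi_N$ and $\phi_N'$ for infinitely many $N$. Weak convergence is uniform over compact families of continuous integrands. So every limit point of either sequence is a fixed point of $T$, and both sequences tend to $\phi^*$.

Put $\psi_N=(\phi_N-\phi_N')/\|\phi_N-\phi_N'\|$. Then

$$\psi_N=\int_0^1DT_N\big(\tau\phi_N+(1-\tau)\phi_N'\big)\,\psi_N\,d\tau.$$

The derivatives $DT_N$ here are integral operators with respect to $\nu_N$. Their kernels are uniformly Lipschitz in $i$ and converge uniformly to the kernel of $J$ with respect to the uniform distribution. Hence the $\psi_N$ are equi-Lipschitz, and a subsequence converges to some $\psi$ with $\|\psi\|=1$ and $\psi=J\psi$. This contradicts Step 2.

**Remark 3.** Existence and formula (6) follow as before. Take two equilibria $\phi$ and $\phi'$. Let $s$ be the supremum of the one-dimensional offsets between $\phi_h$ restricted to one line parallel to axis $k$ and $\phi_h'$ restricted to any such line, over all $h$, $k$, and pairs of lines. Let $\kappa<1$ be a constant for which Lemma 1 holds on every side of the box.

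Suppose that $i_k-i_k'>\kappa s$. Condition $X\sim\mu_{f_i}$ and $Y\sim\mu_{g_{i'}}$ on arbitrary values of their other coordinates. By separability, the conditional log densities of $X_k$ and $Y_k$ have offset at most $\max\{s,i_k-i_k'\}$. By Lemma 1(d), $X_k-i_k$ is then stochastically dominated by $Y_k-i_k'$. This holds for all conditioning values, so it also holds unconditionally.

Formula (6) now gives $\partial_k\phi_h(i)\le\partial_k\phi_h'(i')$. The reverse ordering of $i_k$ and $i_k'$ is symmetric. Thus $s\le\kappa s$, so $s=0$. By Lemma 1(b), $\phi_h-\phi_h'$ is constant along every line parallel to an axis, and hence constant.

**Remark 4.** Existence and (6) again follow as before. Write

$$\nabla c_h(j-i)-\nabla c_h(j'-i')=C\big((j-j')-(i-i')\big),$$

where $C$ is an average of Hessians along a segment in $\Omega-\Omega$. By convexity of the norm, $|Ce|-e\cdot Ce\le m_0$ for every unit vector $e$. The matrices $C$ are bounded and $m>m_0$, so there is $\kappa<1$ such that

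$$z\cdot C(z'-z)\le m|z|^2\qquad\text{whenever }|z'|\le|z|/\kappa. \tag{13}$$

Take two equilibria, and let $s=\max_h\Delta(\phi_h,\phi_h')$. Apply (13) with $z=j-j'$ and $z'=i-i'$. Together with the strong concavity of $\ln b_h$, this gives (7).

If $|i-i'|>\kappa s$, Lemma 1(c) then provides a coupling with $|X-Y|\le|i-i'|/\kappa$. Apply (13) with $z=i-i'$ and $z'=X-Y$. Together with (6) and the strong concavity of $\ln a_h$, this gives

$$(i-i')\cdot\big(\nabla\phi_h(i)-\nabla\phi_h'(i')\big)\le0.$$

Hence $s\le\kappa s$, so $s=0$, and Lemma 1(b) gives uniqueness. ∎
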